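\documentclass[a4paper,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Error terms and critical errors\\ in the qubit-ebit Singleton bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When more than half of the $n$ letters are erased, the Singleton bound of
Grassl, Huber and Winter for entanglement-assisted quantum codes contains an
inequality with no unassisted counterpart. Its entropic proof tolerates an
average error $\epsilon$ at the price of a term of order $\epsilon n\log_2 q$,
where $q$ is the alphabet size. We study how far this term can be reduced when
the entanglement consumed is counted by Schmidt rank and any entanglement
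returned is maximal. For every fixed $\epsilon<1$ we reduce it to
$O(\sqrt n\log_2 q)$, and we obtain an exponential strong converse for the
qubit-ebit region of the erasure channel with erasure probability in
$(\frac12,1)$. For $\epsilon>\frac12$ and a fixed erased fraction in that
range, we construct codes that exceed the bound by this order. Next, fix $n$
and the number $m$ of surviving letters. If $m$ divides $n$, or $n/m$ is large
enough, the largest excess is $O(\log_2\log_2 q)$ for $\epsilon<m/n$ and
$\Omega(\log_2 q)$ for $\epsilon>m/n$. This critical error comes from the
Manickam--Mikl\'os--Singhi problem on non-negative sums. Finally, for
stabilizer codes at interior rates we find the exact coefficient of $\sqrt n$.
For qubits and $\epsilon<\frac12$ it is negative, so that for these codes the
bound can be tightened.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} consider entanglement-assisted quantum error-correcting
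codes (EAQECC) that correct erasures approximately and on average. Alice holds
a $K$-dimensional message $M$, maximally entangled with a reference $R$. She
shares a pure state $\omega^{A_{in}B_{in}}$ with Bob, where $B_{in}$ has
dimension $L$. Her encoder is an arbitrary channel from $MA_{in}$ to
$X_1\ldots X_nA_f$, where the letters $X_i$ have dimension $q\ge2$ and $A_f$
has dimension $L'$. A uniformly random set $J\subset[n]$ of $t=d-1$ letters is
erased. Bob learns its complement $I$, of size $m=n-t$, and applies a channel
$\mathcal D_I$ from $X_IB_{in}$ to $\widehat MB_f$. Let $F_I$ be the overlap of
the result with the maximally entangled state
$\Phi_K^{R\widehat M}\otimes\Phi_{L'}^{A_fB_f}$. The fidelity, the error and
the net entanglement consumption of the code are
\[
  F=\EE_I F_I,\qquad \epsilon=1-F,\qquad \ell=\log_2(L/L').
\]
Throughout the paper $1\le m<t$.

Grassl, Huber and Winter \cite{GHW} proved that codes with $\epsilon=0$ satisfy
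\begin{equation}\label{eq:GHW}
  \log_2K\le\ell,\qquad \log_2K\le m\log_2q,\qquad
  \log_2K\le\frac{m}{2t-m}\bigl(\ell+(t-m)\log_2q\bigr).
\end{equation}
The third inequality is particular to assisted codes of large distance. It
describes the segment between the points they call MDS ($\log_qK=m/2$) and EAQ
($\log_qK=m$). Our subject is the \emph{excess}
\begin{equation}
  \Delta=\log_2K-\frac{m}{2t-m}\bigl(\ell+(t-m)\log_2q\bigr).
\end{equation}
In \cite[Sec.~VI]{GHW}, continuity of the entropy is used to extend the bounds
to imperfect codes, with a correction of order $\epsilon n\log_2q$. Mamindlapally
and Winter \cite{MW} give explicit corrections of this kind. These are weak
converses for the capacity region of Hsieh and Wilde \cite{HW}.

Both \cite{GHW} and \cite{MW} measure $\omega$ by its entanglement entropy. With
that convention the order $\epsilon n\log_2q$ is necessary at a fixed erased
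fraction. Indeed, take a code at the point EAQ, and superpose its entangled
state with a locally orthogonal product state of weight $\epsilon$. This saves
at least $\epsilon t\log_2q-1$ ebits at error at most $\epsilon$. We therefore
count Schmidt rank. The two conventions agree on maximally entangled states.

Without assistance, more is known. Kondra \textit{et al.} \cite{Kondra} proved
the strong converse for the erasure channel. For erased fractions below
$\frac12$, Wilde \cite{Wilde} showed that exceeding the ordinary quantum
Singleton bound by $O((\ln n)^2)$ letters already forces the average fidelity
to vanish. The later work on assisted Singleton bounds that we know of concerns
exact codes: space-sharing gives tightness for suitable alphabets
\cite{SunJafar,Yao}, and linear stabilizer codes are analyzed in \cite{BWK}. We
shall see that the third inequality has no error term as small as Wilde's. Even
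though the number of erasures is fixed, its error term is of order $\sqrt n$
once $\epsilon>\frac12$.

We proceed as follows. In Section~\ref{sec:small} we prove, for $n\ge3m$ and
errors below a threshold, a bound on $\Delta$ that is doubly logarithmic in $q$.
Section~\ref{sec:large} treats all parameters and all errors. In
Section~\ref{sec:stab} we bound the coefficient of $\sqrt n$ for stabilizer
codes. Section~\ref{sec:constr} contains the matching constructions, and
Section~\ref{sec:disc} lists what remains open.

\section{Singleton bound for small errors}\label{sec:small}
Put
\begin{equation}\label{eq:gamma}
  a=2\log_2K-m\log_2q,\qquad b=\ell-\log_2K,\qquad
  \gamma=\theta a-(1-\theta)b,
\end{equation}
with $\theta=(t-m)/t$. Then $\gamma=\frac{2t-m}{t}\Delta$, so $\Delta\le\gamma$
whenever $\Delta\ge0$.

Let $Z=RA_fB_{in}$. Write the encoded state on $ZX_{[n]}$ as a mixture of pure
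states, and let $\psi$ be a random member of this mixture. For a vector
$\varphi$, not necessarily normalized, $\varphi^Z$ and $\varphi^T$ denote the
marginals of $|\varphi\rangle\langle\varphi|$ on $Z$ and on $X_T$. Its
\emph{weight} is $\|\varphi\|^2$. Define
\[
  P_I=(\mathrm{id}\otimes\mathcal D_I^\dagger)(\Phi_K\otimes\Phi_{L'}),\qquad
  Q_I=(\mathrm{id}\otimes\mathcal D_I^\dagger)(\Phi_K\otimes\1_{B_f}).
\]
They satisfy $0\le P_I\le Q_I\otimes\1_{A_f}\le\1$, as well as
$\tr_{RA_f}P_I=\1/(KL')$ and $\tr_RQ_I=\1/K$. The seminorm
$\|\varphi\|_I=\langle\varphi|P_I|\varphi\rangle^{1/2}$ gives
$F_I=\EE_\psi\|\psi\|_I^2$. The encoder leaves $RB_{in}$ in the state
$\frac1K\1\otimes\omega^{B_{in}}$, so
\begin{equation}\label{eq:beta}
  \beta_I:=\tr Q_I(\psi^{RB_{in}}\otimes\1_{X_I})
  \quad\text{satisfies}\quad \EE_\psi\beta_I=q^m/K^2=2^{-a}.
\end{equation}

In place of entropies we use the following notion. A vector $\varphi$ of norm at
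most $1$ has \emph{level $h$ at $T$} if
\[
  \|\varphi^T\|\le2^{-h}\qquad\text{and}\qquad\rk\varphi^T\le2^{h+1}.
\]
We write $\nu=\lceil n\log_2q\rceil+1$ for the number of levels needed.

Finally, let $\mu(w,k)>0$ be the minimum, over real $x_1,\ldots,x_w$ with sum
zero, of the fraction of $k$-subsets having non-negative sum. The example
$(w-1,-1,\ldots,-1)$ shows $\mu(w,k)\le k/w$, and $\mu(w,1)=1/w$. The
Manickam--Mikl\'os--Singhi conjecture \cite{MS} asserts that $\mu(w,k)=k/w$ for
$w\ge4k$. This is known for $w\ge33k^2$ \cite{AHS} and for $w\ge10^{46}k$
\cite{Pokrovskiy}.

\begin{theorem}[Qubit-ebit bound for small errors]\label{thm:small}
Let $n\ge3m$, let $g$ be a common divisor of $n$ and $m$, and put $n'=n/g$,
$m'=m/g$ and
\[
  \epsilon_0=\Bigl(2+\frac1{\mu(n'-2m',m')}\Bigr)^{-1}.
\]
Every EAQECC with error $\epsilon<\epsilon_0$ satisfies
\begin{equation}\label{eq:small}
  \Delta\le(2m'+2)\Bigl(n'\log_2\nu+\log_2\frac{6n'}{\epsilon_0-\epsilon}\Bigr).
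\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume $\gamma>0$. Let $w=n'-2m'$ and $\mu=\mu(w,m')$. Choose a uniformly
random ordered partition of $[n]$ into two $m$-sets $I_0,I_1$ and sets
$W_1,\ldots,W_w$ of size $g$. For an $m'$-subset $G\subset[w]$ let
$I_G=\bigcup_{j\in G}W_j$. Each of $I_0$, $I_1$ and $I_G$ is a uniformly random
$m$-set.

Using Lemma~\ref{lem:split} below, split $\psi$ along $I_0$ and $I_1$. For each
resulting piece, call $I_+$ the set with the larger level and $I_-$ the other
one, breaking ties arbitrarily. Put $U_j=I_+\cup W_1\cup\cdots\cup W_j$ for
$0\le j\le w$, and continue to split along $U_1,\ldots,U_w$. This gives at most
$N=\nu^{n'}$ pieces. Denote the levels of a piece at $U_j$ by $h_j$, and its
level at $I_-$ by $h_-$. Then $h_-\le h_0$, and $U_w$ is the complement of $I_-$.

If $h_w-h_-\ge b+\gamma$, call the piece \emph{lost for $I_-$}. Otherwise the
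increments $s_j=h_j-h_{j-1}$ sum to less than $b+\gamma$. Apply the definition
of $\mu$ to the numbers $\frac1w\sum_is_i-s_j$. At least a fraction $\mu$ of the
sets $G$ then satisfy
\[
  \sum_{j\in G}s_j<\frac{m'}{w}(b+\gamma)
  =\frac{1-\theta}{\theta}(b+\gamma)=a-\gamma .
\]
Call the piece \emph{lost for $I_G$} for these $G$. If $p_I$ is the total weight
of the pieces lost for $I$, we have shown that
\begin{equation}\label{eq:cover}
  p_{I_0}+p_{I_1}+\mu^{-1}\EE_G\,p_{I_G}\ge1 .
\end{equation}

Now use Lemma~\ref{lem:test} below, with $\eta=2^{1-\gamma/(m'+1)}$. Every piece
$\varphi$ that is lost for $I$ obeys
\[
  \|\varphi\|_I\le\kappa_I
  :=\bigl(\sqrt2\,w+\sqrt{2^a\beta_I}\bigr)2^{-\gamma/(2m'+2)} .
\]
The other pieces are orthogonal and have total weight $1-p_I$. Hence
$\|\psi\|_I\le\sqrt{1-p_I}+N\kappa_I$. Both $\|\psi\|_I$ and $\sqrt{1-p_I}$ are
at most $1$, so
\begin{equation}\label{eq:lost}
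  \|\psi\|_I^2\le1-p_I+2N\kappa_I .
\end{equation}
Insert this in Eq.~\eqref{eq:cover} and average over $\psi$ and the partition.
By Eq.~\eqref{eq:beta}, $\EE\sqrt{2^a\beta_I}\le1$. We obtain
$\epsilon_0\le\epsilon+6wN2^{-\gamma/(2m'+2)}$, which implies the claim.
\end{IEEEproof}

\medskip
The two lemmas adapt the splitting and recombination method of K\"onig and
Renner \cite{KR} to quantum letters.

\begin{lemma}\label{lem:split}
Let $T_1,\ldots,T_r\subset[n]$ be such that each set is contained in, or
disjoint from, each later one. Then a unit vector $\psi$ on $ZX_{[n]}$ is an
orthogonal sum of at most $\nu^r$ pieces $\varphi$, each having a level at every
$T_j$, with $\sum\varphi^Z=\psi^Z$. The set $T_j$ may depend on the levels at the
earlier sets. For the sequence $I,J,[n]$ one also has $\sum\varphi^I=\psi^I$ and
$\sum\varphi^J=\psi^J$.
\end{lemma}

\begin{IEEEproof}
To split a vector along $T$, take its Schmidt decomposition between $X_T$ and
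the rest. For $0\le h<\nu-1$, collect in piece $h$ the terms with weight in
$(2^{-h-1},2^{-h}]$. There are at most $2^{h+1}$ of them. The remaining terms, at
most $q^n\le2^{\nu-1}$ in number, form piece $\nu-1$. Thus piece $h$ has level
$h$ at $T$. On either side of the cut, the marginals of the pieces add up to the
original marginal.

Do this successively for $T_1,\ldots,T_r$. The system $Z$ and every earlier set
lie on one side of the current cut. Their marginals can therefore only decrease
on passing to a piece, and earlier levels persist. Two final pieces have
orthogonal supports on the set at which they were separated. For the last claim,
note that each of $I$ and $J$ lies on one side of each of the three cuts.
\end{IEEEproof}

\begin{lemma}\label{lem:test}
Let $\varphi$ be a vector with $\varphi^Z\le\psi^Z$, and let $I$ be an $m$-set
with complement $J$.
\begin{enumerate}
\item If $\varphi$ has levels $h_I$ and $h_J$ at $I$ and $J$, then
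$\|\varphi\|_I^2\le2^{\,b+h_I-h_J+1}$.
\item Suppose that $\varphi$ has levels $h_0,\ldots,h_w$ at
$U_0\subset\cdots\subset U_w$, and that
$I=\bigcup_{j\in G}(U_j\setminus U_{j-1})$. Then for every $\eta>0$,
\[
  \|\varphi\|_I\le w\sqrt\eta+
  \Bigl(\beta_I\prod_{j\in G}\frac{2^{h_j-h_{j-1}+1}}{\eta}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Let $\Pi$ project onto the support of $\varphi^I$. The marginal on $ZX_I$ has
the same norm as $\varphi^J$, so it is at most $2^{-h_J}\1_Z\otimes\Pi$. The
claim follows from $\tr P_I(\1_Z\otimes\Pi)=2^b\rk\Pi$.

2) Put $W_j=U_j\setminus U_{j-1}$, $Z_j=ZX_{[n]\setminus U_j}$ and
$\tau_j=\eta2^{-h_j-1}$. Start from $\varphi_{w+1}=\varphi$. For $j=w,\ldots,1$,
obtain $\varphi_j$ from $\varphi_{j+1}$ by deleting the Schmidt terms across
$X_{U_j}:Z_j$ of weight less than $\tau_j$. Set $\varphi_0=\varphi_1$.

Step $j$ can only decrease the marginals on $U_0,\ldots,U_j$. So at most
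$2^{h_j+1}$ terms are deleted in step $j$, and
$\|\varphi-\varphi_0\|\le w\sqrt\eta$.

Let $\sigma_j=\varphi_j^{Z_j}$. We have $\sigma_{j-1}\le\varphi_j^{Z_{j-1}}$. The
latter operator has norm at most $2^{-h_{j-1}}$ and is supported in
$X_{W_j}\otimes\operatorname{supp}\sigma_j$. The non-zero eigenvalues of
$\sigma_j$ are at least $\tau_j$. Therefore
\[
  \sigma_{j-1}\le\frac{2^{-h_{j-1}}}{\tau_j}\,\1_{X_{W_j}}\otimes\sigma_j
  \qquad\text{and}\qquad \tr_{X_{W_j}}\sigma_{j-1}\le\sigma_j .
\]
For $j=1,\ldots,w$ in turn, use the first inequality if $j\in G$ and the second
otherwise. Since $\sigma_w^Z\le\psi^Z$, this gives
\[
  \varphi_0^{X_IZ}\le
  \Bigl(\prod_{j\in G}2^{-h_{j-1}}/\tau_j\Bigr)\1_{X_I}\otimes\psi^Z .
\]
Taking the trace against $Q_I\otimes\1_{A_f}\ge P_I$ bounds
$\|\varphi_0\|_I^2$, and the triangle inequality finishes the proof.
\end{IEEEproof}

\medskip
The choice $g=m$ gives the simplest form of the theorem.

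\begin{corollary}\label{cor:divide}
If $n=rm$ with an integer $r\ge3$, then every EAQECC with $\epsilon<1/r$ has
\[
  \Delta\le4r\log_2\nu+4\log_2\frac{6r}{1/r-\epsilon}.
\]
\end{corollary}

For instance, if two thirds of the letters are erased, any fixed error below
$\frac13$ buys at most $O(\log_2(n\log_2q))$ additional qubits. This holds
however large the catalyst is.

\section{Singleton bound for arbitrary errors}\label{sec:large}
We now allow any positive fidelity, and drop the condition $n\ge3m$. Write
$S(T)$ for the von Neumann entropy of $X_T$. Apply \cite[Lemma~3]{GHW} to the
letters outside $I$, conditioned on $X_I$. For every state this gives
\begin{equation}\label{eq:concave}
  \frac mtS(I)+\frac{t-m}{t}S([n])\le\EE_{J'\supset I,\ |J'|=t}\,S(J').
\end{equation}

From a code with large excess we shall build a state that violates
Eq.~\eqref{eq:concave} on average. Passing in this way from a weak to a strong
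converse is the blowing-up strategy \cite{AGK}. We recall that Cheng and
Tomamichel, and Beigi and Tomamichel, announced quantum versions of it in 2026
for the unassisted capacity. The use of signed averages built from low-degree
polynomials is taken from \cite{Kondra}.

\begin{theorem}[Qubit-ebit bound for arbitrary errors]\label{thm:large}
There is an absolute constant $C$ such that every EAQECC with $m<t$ and $F>0$
satisfies
\begin{equation}\label{eq:large}
  \max\{\Delta,\ \log_2K-\ell\}\le
  C\Bigl(\sqrt{n\log_2(2/F)}\,\log_2q+\log_2(2/F)\Bigr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We treat the two quantities together by also allowing $\theta=0$ in
Eq.~\eqref{eq:gamma}, in which case $\gamma=\log_2K-\ell$. For both values of
$\theta$ and for every state,
\begin{equation}\label{eq:Y}
  Y(I):=(1-\theta)S(I)+\theta S([n])-S(J)
  \quad\text{satisfies}\quad\EE_IY(I)\le0 .
\end{equation}
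For $\theta=(t-m)/t$ this is the average of Eq.~\eqref{eq:concave}. For
$\theta=0$ it is the average of weak monotonicity,
$S(X_W|X_{I_0})+S(X_W|X_{I_1})\ge0$, over partitions into two $m$-sets and a
remainder $W$. Since $\log_2\nu=O(\sqrt n\log_2q)$, we may assume that
$\gamma\ge8\log_2(12\nu^3/F)$.

\emph{Step 1: the new state.} For each $I$, split $\psi$ along $I,J,[n]$. Give
each piece the \emph{score} $y=(1-\theta)h_I+\theta h_{[n]}-h_J$. If
$y<\gamma/2$, then
\[
  h_J-h_I>b+\gamma/2\qquad\text{or}\qquad h_{[n]}-h_J<a-\gamma/2 .
\]
In the first case use part 1) of Lemma~\ref{lem:test}. In the second use part 2)
with $U_0=J$, $U_1=[n]$ and $\eta=2^{-\gamma/4}$. Either way,
$\|\varphi\|_I\le\sqrt2\,(1+\sqrt{2^a\beta_I})\,2^{-\gamma/8}$.

Let $\chi_I$ be the sum of the pieces of score at least $\gamma/2$. As in
Eq.~\eqref{eq:lost},
\[
  F\le\EE_{\psi,I}\|\chi_I\|^2+6\nu^32^{-\gamma/8}
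   \le\EE_{\psi,I}\|\chi_I\|^2+F/2 .
\]
Fix $\psi$ with $\EE_I\|\chi_I\|^2\ge F/2$. Because
$\langle\psi|\chi_I\rangle=\|\chi_I\|^2$, the vector $\bar\chi=\EE_I\chi_I$ has
norm at least $F/2$. The new state is $\xi=\bar\chi/\|\bar\chi\|$.

\emph{Step 2: its mean score is small.} Choose $I$ at random and split $\xi$
along $I,J,[n]$. Pick a piece with probability equal to its weight, and let $y'$
be its score.

A piece with weight $p$ and level $h$ at $T$ has, after normalization, entropy
between $h+\log_2p$ and $h+1$ on $T$. The marginals of $\xi$ on $I$, $J$ and $Z$
are mixtures of at most $\nu^3$ such states, and $S([n])$ equals the entropy of
$Z$. Mixing raises the average entropy by an amount in $[0,3\log_2\nu]$. Hence,
for fixed $I$,
\[
  \EE h_T-3\log_2\nu\le S(T)_\xi\le\EE h_T+1+3\log_2\nu
  \qquad(T=I,J,[n]).
\]
Together with Eq.~\eqref{eq:Y}, this yields
\begin{equation}\label{eq:mean}
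  \EE y'\le6\log_2\nu+1 .
\end{equation}

\emph{Step 3: low scores are rare.} Let $\varphi$ be a piece of score $y$ for the
pattern $I'$, and $\zeta$ a piece of score $y'$ for the pattern $I$, where
$|I\setminus I'|\le D$. Denote their levels by $h$ and $h'$ respectively.
Projecting onto a support shows that
$|\langle\varphi|\zeta\rangle|^2\le\|\varphi^T\|\rk\zeta^T$ for any $T$, and
likewise with the two vectors exchanged. Adding or removing one letter changes
the rank of a marginal by a factor of at most $q$. So
$|\langle\varphi|\zeta\rangle|^2$ is bounded by each of
\[
  q^{2D}2^{1+h'_I-h_{I'}},\qquad 2^{1+h'_{[n]}-h_{[n]}},\qquad
  q^{2D}2^{1+h_{[n]\setminus I'}-h'_J}.
\]
Multiplying these bounds with exponents $1-\theta$, $\theta$ and $1$, we get
\begin{equation}\label{eq:overlap}
  |\langle\varphi|\zeta\rangle|\le\sqrt2\,q^D\,2^{(y'-y)/4}.
\end{equation}

For an integer $r\ge1$, take the matrix $\mathcal A$ of Lemma~\ref{lem:poly}
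below, with $D=9\sqrt{nr}$. Applying it in each coordinate of the Hilbert space
gives
\[
  \EE_I\Bigl\|\bar\chi-\sum_{I'}\mathcal A(I,I')\chi_{I'}\Bigr\|^2\le4^{-r}.
\]
Let $\xi_{I,z}$ be the sum of the pieces of $\xi$, for the pattern $I$, whose
score is at most $z$. Then
$\Pr\{y'\le z\}=\EE_I\langle\xi_{I,z}|\bar\chi\rangle/\|\bar\chi\|$. Insert the
approximation of $\bar\chi$, and use Eq.~\eqref{eq:overlap} on the at most
$\nu^6$ pairs of pieces that arise for each $I,I'$:
\[
  \Pr\{y'\le z\}\le\frac2F
  \Bigl(2^{-r}+\sqrt2\,\nu^6(3q)^D2^{(z-\gamma/2)/4}\Bigr).
\]
In terms of the increasing concave function
$\Lambda(r)=4\bigl(r+9\sqrt{nr}\log_2(3q)+6\log_2\nu+1\bigr)$, this implies
\[
  \Pr\{y'\le\gamma/2-\Lambda(r)\}\le2^{2-r}/F .
\]
Let $r_*$ be the least integer $r\ge1$ with $y'>\gamma/2-\Lambda(r)$. Summing
its tail probabilities gives $\EE r_*\le\log_2(32/F)$. By Jensen's inequality,
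\[
  \EE y'\ge\gamma/2-\Lambda\bigl(\log_2(32/F)\bigr).
\]
Comparison with Eq.~\eqref{eq:mean} proves the theorem.
\end{IEEEproof}

\medskip
For the remaining lemma, recall the Johnson graph, in which two $m$-sets are
adjacent if they differ by one exchange. It has degree $mt$. Its Laplacian
$\mathcal L$ has eigenvalues $j(n+1-j)$ for $0\le j\le m$, and its kernel
consists of the constants \cite{BH}. The polynomial that we use follows the
small-error search algorithm of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}.

\begin{lemma}\label{lem:poly}
Let $r\ge1$ be an integer and $D=9\sqrt{nr}$. There is a real matrix
$\mathcal A$, indexed by $m$-sets, with the following properties:
$\mathcal A(I,I')=0$ if $|I\setminus I'|>D$; every row has absolute sum at most
$3^D$; and $\mathcal A$ is within $2^{-r}$, in operator norm, of the projector
onto the constants.
\end{lemma}

\begin{IEEEproof}
The matrix $\mathcal W=\1-\mathcal L/n^2$ is stochastic, with decreasing
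eigenvalues $\lambda_j\in[\frac12,1-\frac j{2n}]$. Let $T_N$ be the Chebyshev
polynomial of degree $N$. The absolute values of its coefficients sum to at most
$3^N$.

For $1\le j\le\min\{r,m\}$ put $N_j=\lceil2\sqrt{n/j}\rceil$. Then
$\cos\frac\pi{2N_j}\ge\lambda_j$, so some $c_j\in(0,1]$ satisfies
$1-c_j+c_j\lambda_j=\cos\frac\pi{2N_j}$. The matrix
$T_{N_j}\bigl((1-c_j)\1+c_j\mathcal W\bigr)$ is a contraction that fixes the
constants and annihilates the $j$-th eigenspace. Take the product of these
matrices. Its degree in $\mathcal W$ is at most $6\sqrt{nr}$.

If $r<m$, multiply further by $T_N(\mathcal W/\lambda_r)/T_N(1/\lambda_r)$, where
$N=\lceil2\sqrt{nr}\rceil$. This factor fixes the constants. On the eigenspaces
$j>r$ it has norm at most $2^{-r}$, because
$T_N(1/\lambda_r)\ge\frac12(1+\sqrt{r/n})^N\ge2^r$. Its absolute row sums are at
most $3^N$, because $T_N(x)\ge x^N$ for $x\ge1$. The total degree is at most $D$,
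which gives the first two properties.
\end{IEEEproof}

\medskip
The second inequality in Eq.~\eqref{eq:GHW} is easily dealt with. The standard
estimate $\psi^{ZX_I}\le q^m\psi^Z\otimes\1$ and Eq.~\eqref{eq:beta} give
$F\le q^{2m}/K^2$. We thus control the whole region.

\begin{corollary}[Strong converse]
Fix $q$, and let the letters be erased independently with probability
$\delta\in(\frac12,1)$. Consider codes whose rates $\frac1n(\log_2K,\ell)$ tend
to a point outside the region obtained from Eq.~\eqref{eq:GHW} with $t/n=\delta$.
Then their fidelity tends to zero exponentially in $n$.
\end{corollary}

\begin{IEEEproof}
For any fixed $\eta>0$, the number $t$ of erasures is within $\eta n$ of
$\delta n$ except with exponentially small probability. Given $t$, the pattern is
uniform. If $\eta$ is small, one of the three inequalities is violated by
$\Omega(n)$, uniformly in these $t$. By Theorem~\ref{thm:large} and the preceding
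remark, the conditional fidelity is $2^{-\Omega(n)}$.
\end{IEEEproof}

\section{Second-order bound for stabilizer codes}\label{sec:stab}
Let $q=p^e$ with $p$ prime, and regard each letter as $e$ qudits of dimension
$p$. By a \emph{stabilizer code} we mean a code whose shared state consists of
maximally entangled $p$-ary pairs and whose encoder is a Clifford isometry. The
decoders are arbitrary. The encoded state $\psi$ is then pure, and each $\psi^T$
is proportional to a projector whose rank is a power of $p$.

We locate a code along the segment from MDS to EAQ by the number $s$ with
$\log_qK=\frac m2(1+s)$. For $0<s<1$, the largest and smallest variances of a
distribution on $\{0,\frac1e,\ldots,1\}$ with mean $s$ are
\[
  V_+=s(1-s),\qquad V_-=\frac{\{es\}(1-\{es\})}{e^2},
\]
where $\{\cdot\}$ is the fractional part. Let $z_\epsilon$ be the
$\epsilon$-quantile of the standard normal distribution.

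\begin{theorem}[Second-order qubit-ebit bound]\label{thm:stab}
Fix $q=p^e$, $\delta\in(\frac12,1)$ and $s,\epsilon\in(0,1)$. Consider stabilizer
codes of error at most $\epsilon$ with $n\to\infty$, $t/n\to\delta$ and
$\frac2m\log_qK\to1+s$. Then
\begin{equation}\label{eq:second}
  \limsup\frac{\Delta}{\sqrt n\log_2q}
  \le\frac{\sqrt{\delta(1-\delta)V}}{3\delta-1}\,z_\epsilon,
  \qquad V=\begin{cases}V_-&\text{if }\epsilon<\frac12,\\
                        V_+&\text{if }\epsilon\ge\frac12.\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The state $\psi$ itself has level $\lfloor S(T)\rfloor$ at every $T$, and
$\beta_I=2^{-a}$. By Lemma~\ref{lem:test}, $F_I=o(1)$ uniformly unless
\begin{equation}\label{eq:good}
  S([n])-S(J)\ge a-n^{1/4}\qquad\text{and}\qquad S(J)-S(I)\le b+n^{1/4}.
\end{equation}
So Eq.~\eqref{eq:good} holds with probability at least $1-\epsilon-o(1)$. From
now on, entropies and $a,b,\gamma,\Delta$ are measured in units of $\log_2q$.
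Suppose that $\Delta\ge z\sqrt n$ along a subsequence, for some real $z$. Then
$a=ms+o(n)$ and $b\le(t-m)s+o(n)$.

\emph{Step 1: the mean entropy is almost linear.} The spectral gap of
$\mathcal L$ is $n$. This gives the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
  \operatorname{Var}H(I)\le n\,\EE\bigl(H(I)-H(I')\bigr)^2
\end{equation}
for any function $H$, where $I'$ is a random neighbour of $I$. In particular
$S(I)$ and $S(J)$ have variance $O(n)$. Put $f(j)=\EE_{|T|=j}S(T)$. By
Chebyshev's inequality and Eq.~\eqref{eq:good},
\[
  f(t)-f(m)\le(t-m)s+o(n),\qquad f(n)-f(t)\ge ms-o(n).
\]
The increments of $f$ are non-increasing by strong subadditivity. They average at
most $s+o(1)$ on $[m,t]$ and at least $s-o(1)$ on $[t,n]$. Therefore
\begin{equation}\label{eq:slope}
  f(j+1)-f(j)\to s\quad
  \text{uniformly for $j/n$ in compact subsets of $(1-\delta,1)$.}
\end{equation}

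\emph{Step 2: letters have almost constant contributions.} For $i\notin T$ let
$\partial_i(T)=S(T\cup\{i\})-S(T)$. This is a multiple of $1/e$ in $[-1,1]$, and
it is non-increasing in $T$. Let $s_i(j)$ be its mean over $|T|=j$, and put
$s_i=s_i(t-1)$.

The function $s_i(j)$ is non-increasing in $j$, and its average over $i$ is
$f(j+1)-f(j)$. So $\EE_i|s_i(j)-s_i|\to0$ in the range of Eq.~\eqref{eq:slope}.
That range includes $j=\lfloor(n-1)/2\rfloor$, where weak monotonicity for two
disjoint $j$-sets gives $s_i(j)\ge0$.

Next let $T,T'$ be independent uniform $(t-1)$-subsets of $[n]\setminus\{i\}$.
Their union is uniform given its size, and $|T\cup T'|/n\to1-(1-\delta)^2$ in
probability. Averaging also over $i$, we find
\[
  \EE|\partial_i(T)-\partial_i(T')|
  \le2\,\EE\bigl(\partial_i(T)-\partial_i(T\cup T')\bigr)\to0 .
\]
Since these quantities are bounded,
\begin{equation}\label{eq:constant}
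  \EE\bigl(\partial_i(T)-s_i\bigr)^2\to0 .
\end{equation}
It follows that, along a further subsequence, the empirical distribution of the
$s_i$ converges to a distribution on $\{0,\frac1e,\ldots,1\}$ with mean $s$.
Denote its variance by $V_\infty\in[V_-,V_+]$.

\emph{Step 3: the fluctuations.} Put $x(T)=\sum_{i\in T}(s_i-\EE_js_j)$, so that
$x([n])=0$. Between neighbouring $t$-sets $T\cup\{i\}$ and $T\cup\{j\}$, the
function $S-x$ changes by $(\partial_i(T)-s_i)-(\partial_j(T)-s_j)$. By
Eqs.~\eqref{eq:poincare} and \eqref{eq:constant},
\[
  S(J)=f(t)+x(J)+o(\sqrt n)\quad\text{in }L^2 .
\]
We have $x(J)=-x(I)$ and $\EE_{J'\supset I}\,x(J')=\frac mtx(I)$. Conditional
expectation is a contraction in $L^2$, so Eq.~\eqref{eq:concave} gives
\[
  Y(I)\le\EE_{J'\supset I}S(J')-S(J)=\frac nt\,x(I)+o(\sqrt n),
\]
with the remainder again measured in $L^2$. Here $Y$ is as in Eq.~\eqref{eq:Y},
with $\theta=(t-m)/t$.

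On the other hand, Eq.~\eqref{eq:good} implies $Y(I)\ge\gamma-o(\sqrt n)$, and
$\frac tn\gamma=\frac{2t-m}n\Delta$. Consequently, for every $z'<z$,
\[
  \liminf\Pr\bigl\{x(I)\ge(3\delta-1)z'\sqrt n\bigr\}\ge1-\epsilon .
\]
By the central limit theorem for sampling bounded numbers without replacement
\cite{Hajek}, $x(I)/\sqrt n$ tends in law to a centred normal variable of
variance $\delta(1-\delta)V_\infty$. (For $V_\infty=0$ this is Chebyshev's
inequality.) Hence $(3\delta-1)z\le\sqrt{\delta(1-\delta)V_\infty}\,z_\epsilon$.
Maximizing over $V_\infty\in[V_-,V_+]$ concludes the proof.
\end{IEEEproof}

\medskip
For prime $q$ we have $V_-=V_+>0$. So for $\epsilon<\frac12$, stabilizer codes at
interior rates stay $\Omega(\sqrt n)$ letters \emph{below} the third inequality.
For $e\ge2$ the two variances differ, as happens for classical channels with
several optimal input distributions \cite{PPV}.

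\section{Optimal constructions}\label{sec:constr}
In space-sharing \cite{SunJafar,Yao}, every letter is divided in the same
proportion into a classical and a quantum part. We let the proportion vary from
letter to letter, and run the father protocol \cite{ADHW} on all parts jointly.
The resulting code works whenever enough of the quantum part survives.

Let $p\ge2$ be an integer, not necessarily prime, and let $q\ge p^e$. In letter
$i$ we use $e$ digits of dimension $p$. We call $u_i$ of them quantum and the
other $e-u_i$ classical. Write $u(T)=\sum_{i\in T}u_i$ and $u=u([n])$.

\begin{theorem}\label{thm:constr}
Let $\sigma$ and $v\ge1$ be integers with $u-te\le\sigma\le\min\{me,u\}$, and
suppose that $k=\lfloor(me+\sigma)/2\rfloor-v$ is non-negative. Put
$c=me-\sigma+u-k$. Then there is an EAQECC with $K=p^k$, $L=p^c$, $L'=1$ and
\begin{equation}\label{eq:achieve}
  F\ge(1-\sqrt2\,p^{-v})\Pr\{u(I)\ge\sigma\}.
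\end{equation}
Its excess satisfies
\begin{equation}\label{eq:excess}
  \Delta\ge\Bigl(\frac{n\sigma-mu}{2t-m}-2v-1\Bigr)\log_2p-m\log_2(q/p^e).
\end{equation}
If $p$ is prime and $q=p^e$, it can be chosen to be a stabilizer code.
\end{theorem}

\begin{IEEEproof}
Put $\kappa=me-\sigma$, so that $0\le\kappa\le ne-u$ and $k+c=\kappa+u$. Choose a
uniformly random set $\mathcal C$ of $p^\kappa$ words on the $ne-u$ classical
digits. If $p$ is prime, choose a uniformly random linear code of that size
instead. The shared state is maximally entangled.

The encoder first applies to $MA_{in}$ a random unitary from a $2$-design: the
Clifford group if $p$ is prime, and the full unitary group otherwise. It then
maps the $\kappa+u$ digits of $MA_{in}$ isometrically onto
$\operatorname{span}\{|x\rangle:x\in\mathcal C\}$ tensored with the quantum
digits. In the linear case this is done with a generator matrix, and the encoder
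is a Clifford isometry.

The letters are maximally mixed on the code space. Two distinct random codewords
agree on the classical digits of $I$ with probability at most $p^{u(I)-me}$.
Therefore
\[
  \rk\psi^J\le p^{\kappa+u-u(I)},\qquad
  \EE\tr(\psi^I)^2\le p^{-u(I)}\bigl(p^{-\kappa}+p^{u(I)-me}\bigr).
\]
The random unitary acts equivalently on $RB_{in}$, and $\psi^{RB_{in}X_J}$ has
the same purity as $\psi^I$. The decoupling inequality \cite{ADHW,DBWR} thus
reads
\[
  \Bigl(\EE\bigl\|\psi^{RX_J}-\tfrac1K\1\otimes\psi^J\bigr\|_1\Bigr)^2
  \le\frac KL\,\EE\bigl[\rk\psi^J\cdot\tr(\psi^I)^2\bigr]
  \le p^{2k-2u(I)-\kappa}+p^{2k-u(I)-me}.
\]
If $u(I)\ge\sigma$, each of the last two terms is at most $p^{-2v}$. By
Uhlmann's theorem there is a decoder for which $1-F_I$ is at most the trace norm
on the left. Averaging over $I$ and fixing a good choice of code and unitary
proves Eq.~\eqref{eq:achieve}.

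For the excess, $2k\ge me+\sigma-2v-1$ gives
\[
  (2t-m)k-mc-m(t-m)e\ge n\sigma-mu-t(2v+1).
\]
Divide by $2t-m\ge t$. Replacing $p^e$ by $q$ lowers $\Delta$ by at most
$m\log_2(q/p^e)$.
\end{IEEEproof}

\medskip
By Eq.~\eqref{eq:excess}, the gain comes from placing $\sigma$ above the mean
$mu/n$ of $u(I)$. We first exploit this for long codes.

\begin{corollary}\label{cor:second}
For all parameters in Theorem~\ref{thm:stab}, there are stabilizer codes for
which $\Delta/(\sqrt n\log_2q)$ converges to the right hand side of
Eq.~\eqref{eq:second}. For every fixed integer $q\ge2$, $\delta\in(\frac12,1)$
and $\epsilon\in(\frac12,1)$, the largest excess among all EAQECC of error at
most $\epsilon$ is $\Theta(\sqrt n\log_2q)$ as $n\to\infty$ with $t/n\to\delta$.
\end{corollary}

\begin{IEEEproof}
Let the empirical distribution of the $u_i/e$ tend to the distribution with mean
$s$ and variance $V$. Fix $x<\sqrt{\delta(1-\delta)V}\,z_\epsilon$, and take
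$\sigma=\lfloor mu/n+ex\sqrt n\rfloor$ and $v=\lceil n^{1/4}\rceil$. For large $n$
the hypotheses of Theorem~\ref{thm:constr} hold, and $2k/(me)\to1+s$. The central
limit theorem gives $\liminf F>1-\epsilon$. Eq.~\eqref{eq:excess} gives
\[
  \Delta\ge\Bigl(\frac x{3\delta-1}-o(1)\Bigr)\sqrt n\log_2q .
\]
Letting $x$ increase slowly with $n$ proves the first claim. For the second, use
the same argument with $p=q$, $e=1$ and $s=\frac12$. The matching upper bound is
Theorem~\ref{thm:large}.
\end{IEEEproof}

\medskip
As $F\to0$ we have $z_{1-F}\sim\sqrt{2\ln(1/F)}$. So the factor
$\sqrt{\log_2(2/F)}$ in Eq.~\eqref{eq:large} is also optimal up to a constant.

Now fix $n$ and $m$, and let the alphabet grow. Define the \emph{critical error}
$\epsilon_*(n,m)$ as the supremum of the values $\epsilon$ for which all codes of
error at most $\epsilon$ obey $\Delta\le o(\log_2q)$ as $q\to\infty$.

\begin{corollary}[Critical error]\label{cor:critical}
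For all $n>2m$ we have $\epsilon_*(n,m)\le\mu(n,m)$. More precisely, for every
$\epsilon>\mu(n,m)$ and all large $q$ there are codes of error at most $\epsilon$
with $\Delta=\Omega(\log_2q)$. For $n\ge3m$,
\[
  \Bigl(2+\frac1{\mu(n-2m,m)}\Bigr)^{-1}\le\epsilon_*(n,m)\le\mu(n,m).
\]
If $n>2m$ is a multiple of $m$, or if $n-2m\ge\min\{33m^2,10^{46}m\}$, then
\[
  \epsilon_*(n,m)=\frac mn,
\]
and $\Delta\le O(\log_2\log_2q)$ for every fixed $\epsilon<m/n$.
\end{corollary}

\begin{IEEEproof}
Take $x_1,\ldots,x_n$ with sum zero that attain $\mu(n,m)$, scaled so that
$|x_i|\le\frac14$. There is $x_0>0$ such that a fraction $1-\mu(n,m)$ of the sets
$I$ have $\sum_{i\in I}x_i\le-x_0$. In Theorem~\ref{thm:constr} choose
\[
  p=2,\quad e=\lfloor\log_2q\rfloor,\quad
  u_i=\lfloor(\tfrac12-x_i)e\rfloor,\quad
  \sigma=\lfloor(\tfrac m2+x_0)e\rfloor-m,
\]
and a constant $v$ with $\sqrt2\,2^{-v}\le\epsilon-\mu(n,m)$. The hypotheses hold
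for large $q$. All the sets just mentioned have $u(I)\ge\sigma$, so the error is
at most $\epsilon$. Moreover $n\sigma-mu\ge nx_0e-O(1)$, so
$\Delta=\Omega(\log_2q)$.

The lower bound is Theorem~\ref{thm:small} with $g=1$. It equals $m/n$ when
$\mu(n-2m,m)=m/(n-2m)$, which holds in the stated range by
\cite{AHS,Pokrovskiy}. When $m$ divides $n$, use Corollary~\ref{cor:divide}.
\end{IEEEproof}

\medskip
The Manickam--Mikl\'os--Singhi conjecture would extend the value $m/n$ to all
$n\ge6m$. Some restriction is necessary. A known example with $n=3m+1$ consists of
seven entries $3$ and three entries $-7$, and has only $35$ non-negative triples.
It shows that $\epsilon_*(10,3)\le\frac7{24}<\frac3{10}$.

\section{Discussion}\label{sec:disc}
The constructions explain why the third inequality responds to errors differently
from the unassisted Singleton bound. Along the segment from MDS to EAQ, a letter
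can be used in more than one efficient way. Once letters are used differently, it
matters which of them survive, even though their number is fixed. Gaussian
fluctuations of the surviving quantum part produce the term $\sqrt n$. The
largest probability with which that part can exceed its mean gives the upper
bound on the critical error.

Three questions are left open. The first is the coefficient of $\sqrt n$ for
general codes. Our exact value uses the flat spectra of stabilizer states, and it
may change when these are given up. In particular, we have not shown that general
codes have excess at most $o(\sqrt n)$ for every $\epsilon<\frac12$.

The second is whether $\epsilon_*(n,m)=\mu(n,m)$ for all $n>2m$. For $2m<n<3m$
our argument gives no lower bound, since it needs three disjoint sets of
surviving letters.

Finally, can the term $\log_2\nu$ be removed from Theorem~\ref{thm:small}? Below
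the threshold $\epsilon_0$, and for a fixed ratio $n/m$, the bound of \cite{GHW}
would then hold up to a number of qubits that is independent of both the block
length and the alphabet.

\end{document}
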